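\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{An Integrality Proof by Squaring for the $k$-Core Detection Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-core of a network is its largest induced subgraph in which every node has at least $k$ neighbors. Cerulli, Serra, Sorgente, Archetti and Ljubi\'c compute it with a compact linear program, all of whose optimal solutions are integer. We give a simpler proof of this integrality theorem. One inequality shows that squaring every coordinate of a feasible point gives another feasible point. Since squaring decreases every fractional coordinate, the theorem follows. The same argument applies to the lower-level program of the Collapsed $k$-Core Problem.
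\end{abstract}

\section{Introduction}
Suppose that the members of a social network stay only as long as at least $k$ of their contacts stay. One departure may then trigger others, and the members left at the end form the $k$-core. The Collapsed $k$-Core Problem asks which $b$ members should be removed to make this core as small as possible.

\citet{cerulli} turn this min--max problem into a single-level one by writing the computation of the core, called the $k$-Core Detection Problem, as a Linear Program (LP) and passing to the dual. The step rests on their Theorem~1, by which every optimal solution of that LP is integer.

\paragraph{Contributions}
We prove that theorem, for every graph and every $k$, by observing that the feasible region is closed under coordinatewise squaring. The check is the factorization of a difference of two squares. It needs no partition or counting of neighbors, no property of cores, and no result from LP theory. The formulation and the theorem are due to \citet{cerulli}; our contribution is the proof.

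Section~\ref{sec:literature} discusses earlier work and Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:kcore} contains the formulation, the proof, and a comparison with the original argument. Section~\ref{sec:collapsed} treats the version with removed nodes, and Section~\ref{sec:conclusion} gives closing remarks.

\section{Literature Review}\label{sec:literature}
Cores go back to \citet{seidman}. As is now usual, we do not ask them to be connected.
\begin{definition}
A $k$-subcore of a graph is an induced subgraph, possibly empty, whose nodes all have degree at least $k$ in it. The $k$-core is the largest $k$-subcore.
\end{definition}
The $k$-core is unique, because the nodes of two $k$-subcores together induce a $k$-subcore. It can be found in linear time \citep{batagelj}. The Collapsed $k$-Core Problem was posed by \citet{zhang}, and \citet{shota} enumerate the minimal node sets whose removal leaves a smaller core.

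The LP below comes from \citet{cerulli}. They apply the inequalities of \citet{mccormick} to a bilinear degree constraint, the idea of which they attribute to \citet[Lemma~1]{gillen}; we cite the latter paper through them. The argument of \citet{cerulli} is the only earlier proof of the theorem that we know.

The ingredients of our proof are classical. Binary values are the solutions of $t^2=t$. Multiplying constraints by nonnegative linear factors is the basis of the technique of \citet{sherali}, where it produces new constraints rather than new feasible points. Closure of a solution set under a coordinatewise operation is a standard tool in constraint satisfaction \citep{jeavons}. We are not aware of an earlier use of squaring for this LP.

\section{Notations}\label{sec:notation}
Throughout, $\mathcal{G}=(V,E)$ is a finite undirected graph with $n$ nodes, $k$ is a positive integer, and $N(i)$ is the neighborhood of node $i$. We write $C_k(\mathcal{G})$ for the node set of the $k$-core, and $\mathcal{G}\backslash W$ for the graph left after deleting $W\subseteq V$. For a vector $v$, the vector $v^2$ is obtained by squaring each entry.

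\section{Integrality for the $k$-Core Detection Problem}\label{sec:kcore}

\subsection{LP Formulation}
The model has a variable $u_i$ for each node, meant to equal $1$ when $i$ lies outside the core, and a variable $x_{ij}$ for each edge, meant to equal $u_iu_j$. Everything below holds whether $x_{ij}$ and $x_{ji}$ are read as one variable or as two. The continuous relaxation of formulation~(7) of \citet{cerulli} is
\begin{subequations}\label{lp}
\begin{align}
\max_{x,u}\;\; & n-\sum_{i\in V}u_i \label{obj}\\
\text{s.t.}\;\; & \sum_{j\in N(i)}u_j+k-|N(i)|\le\sum_{j\in N(i)}x_{ij}+(k-|N(i)|)u_i && \forall\, i\in V \label{deg}\\
& x_{ij}\le u_i,\quad x_{ij}\le u_j && \forall\, i\in V,\ j\in N(i) \label{up}\\
& x_{ij}-u_i-u_j\ge-1 && \forall\, i\in V,\ j\in N(i) \label{low}\\
& u\in[0,1]^n,\quad x\in[0,1]^{|E|}. \label{box}
\end{align}
\end{subequations}

\begin{theorem}[\citealp{cerulli}]\label{th:main}
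Every optimal solution of \eqref{lp} is integer.
\end{theorem}

\begin{proof}
Let $(x,u)$ be feasible. We show that $(x^2,u^2)$ is feasible too. Squaring clearly preserves \eqref{up} and \eqref{box}. Constraints \eqref{deg} and \eqref{low} can be written as
\begin{equation}\label{rows}
\sum_{j\in N(i)}(u_j-x_{ij})\le(|N(i)|-k)(1-u_i),
\qquad
u_j-x_{ij}\le 1-u_i.
\end{equation}
Multiply both by $1+u_i$. On the right, $1-u_i$ becomes $1-u_i^2$. On the left, each term becomes
\begin{equation}\label{key}
(1+u_i)(u_j-x_{ij})\;\ge\;(u_j+x_{ij})(u_j-x_{ij})\;=\;u_j^2-x_{ij}^2,
\end{equation}
where we used $1\ge u_j$, $u_i\ge x_{ij}$ and $u_j-x_{ij}\ge0$. Hence $(x^2,u^2)$ satisfies \eqref{rows}.

If $(x,u)$ is optimal, it follows that $\sum_i u_i\le\sum_i u_i^2$. For $u\in[0,1]^n$ this forces $u$ to be binary, and then \eqref{up}--\eqref{box} give $x_{ij}=u_iu_j\in\{0,1\}$.
\end{proof}

\subsection{Comparison with the original proof}
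\citet{cerulli} split each neighborhood into $N_1(i)=\{j\in N(i):u_j=1\}$ and the rest, and treat the two sums in \eqref{deg} separately on each part. This leads to
\begin{equation}\label{old}
\bigl(|N_1(i)|+k-|N(i)|\bigr)(1-u_i)\le0.
\end{equation}
They then distinguish two cases. If the first factor is positive, then $u_i=1$. If it is not, they conclude that $u_i=0$ at an optimum, on the ground that $u_i$ can be decreased.

The second case needs a further argument, since a node variable cannot always be decreased on its own. Take a triangle and $k=2$. Here \eqref{up} and \eqref{rows} force $u_j=x_{ij}\le u_i$ for all $i\ne j$, so every feasible point has $u_1=u_2=u_3$. The point with all coordinates $1/2$ is feasible and puts every node in the second case, yet no $u_i$ can move unless the other two do. One can complete their argument by rounding all variables down at once. By \eqref{old}, the nodes with $u_i<1$ induce a $k$-subcore, and from this one verifies that the rounded point is feasible.

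Thus the original route consists of the partition, the estimate \eqref{old}, the case distinction, and a feasibility check for the improved point. The proof above consists of the feasibility check alone, and \eqref{key} handles both nontrivial families of constraints at once.

\section{Integrality for the lower level of the Collapsed $k$-Core Problem}\label{sec:collapsed}
In their bilevel model, \citet{cerulli} use a variant of \eqref{lp}. Let $w\in\{0,1\}^n$ be the incidence vector of a set $W$ of removed nodes. The variant adds the constraints $u\ge w$ and omits \eqref{low}. It also omits the bounds $x\le1$, which follow from \eqref{up}. The next statement covers this variant and identifies the optimum. With $W=\emptyset$ it applies to \eqref{lp} itself.

\begin{corollary}
Add $u\ge w$ to \eqref{lp}. With or without \eqref{low}, the resulting LP has a unique optimal solution. In it, $u_i=0$ for $i\in C_k(\mathcal{G}\backslash W)$, $u_i=1$ for all other nodes, and $x_{ij}=u_iu_j$.
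\end{corollary}

\begin{proof}
The feasible region is compact and contains the all-ones point, so an optimum exists. In the proof of Theorem~\ref{th:main}, constraint \eqref{low} was used only to verify \eqref{low} for the squared point. Squaring also preserves $u\ge w$, since $w^2=w$. So $u$ is again binary at every optimum.

Consider any feasible point with $u$ binary. If $u_i=0$, then $x_{ij}=0$ by \eqref{up}. If $u_i=1$, the first inequality in \eqref{rows} bounds a sum of nonnegative terms by zero, so $x_{ij}=u_j$. Thus $x_{ij}=u_iu_j$. Conversely, for any binary $u$, this choice of $x$ satisfies \eqref{up}--\eqref{box} and turns \eqref{deg} into
\[
(1-u_i)\Bigl(\sum_{j\in N(i)}(1-u_j)-k\Bigr)\ge0\qquad\forall\, i\in V.
\]
Together with $u\ge w$, this says exactly that $K=\{i:u_i=0\}$ induces a $k$-subcore of $\mathcal{G}\backslash W$. The objective value is $|K|$, and its unique maximizer is $K=C_k(\mathcal{G}\backslash W)$.
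\end{proof}

\section{Conclusion}\label{sec:conclusion}
The optimal solutions of the $k$-core LP are integer because its feasible region is closed under squaring. The proof uses only the shape of the constraints \eqref{rows}. It therefore remains valid when \eqref{deg} is replaced by any collection of constraints
\[
\sum_{j\in N(i)}a_{ij}(u_j-x_{ij})\le c_i(1-u_i),\qquad a_{ij}\ge0,\quad c_i\in\mathbb{R}.
\]
These include the models for cores with weighted or directed edges and with thresholds that vary from node to node.

\begin{thebibliography}{9}

\bibitem[Batagelj and Zaver\v{s}nik(2003)]{batagelj}
Batagelj, V., Zaver\v{s}nik, M., 2003. An $O(m)$ algorithm for cores decomposition of networks. arXiv:cs/0310049.

\bibitem[Cerulli et~al.(2023)]{cerulli}
Cerulli, M., Serra, D., Sorgente, C., Archetti, C., Ljubi\'c, I., 2023. Mathematical programming formulations for the Collapsed $k$-Core Problem. European Journal of Operational Research 311, 56--72. arXiv:2211.14833.

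\bibitem[Gillen et~al.(2021)]{gillen}
Gillen, C.P., Veremyev, A., Prokopyev, O.A., Pasiliao, E.L., 2021. Fortification against cascade propagation under uncertainty. INFORMS Journal on Computing 33, 1481--1499.

\bibitem[Jeavons et~al.(1997)]{jeavons}
Jeavons, P., Cohen, D., Gyssens, M., 1997. Closure properties of constraints. Journal of the ACM 44, 527--548.

\bibitem[McCormick(1976)]{mccormick}
McCormick, G.P., 1976. Computability of global solutions to factorable nonconvex programs: Part I. Convex underestimating problems. Mathematical Programming 10, 147--175.

\bibitem[Seidman(1983)]{seidman}
Seidman, S.B., 1983. Network structure and minimum degree. Social Networks 5, 269--287.

\bibitem[Sherali and Adams(1990)]{sherali}
Sherali, H.D., Adams, W.P., 1990. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM Journal on Discrete Mathematics 3, 411--430.

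\bibitem[Shota and Haraguchi(2026)]{shota}
Shota, K., Haraguchi, K., 2026. Fast enumeration of minimal removable sets in monotone systems with application to core collapse analysis. arXiv:2606.26639.

\bibitem[Zhang et~al.(2017)]{zhang}
Zhang, F., Zhang, Y., Qin, L., Zhang, W., Lin, X., 2017. Finding critical users for social network engagement: The collapsed $k$-core problem. Proceedings of the 31st AAAI Conference on Artificial Intelligence, 245--251.

\end{thebibliography}
\end{document}
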